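# The Exact Minimax Risk of Regression under Covariate Shift with Heavy-Tailed Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hölder regression from $n$ source and $m$ target observations whose covariate densities $p$ and $q$ may have unbounded support. Earlier work determines the exponent of the convergence rate. We determine the minimax risk itself, up to a factor $1+o(1)$. For designs that are locally flat in the tails, it equals $\int\Phi(np+mq)\,q$, where the *risk profile* $\Phi$ does not depend on the design. When the tails dominate the risk, the formula holds for every sub-exponential noise law, including discrete ones. The constant then depends on the whole profile, and on the noise beyond its variance. For Gaussian noise, the formula holds in all regimes and for all relative sample sizes. One family of estimators attains it without knowing the smoothness, the noise law or either density.

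## 1. Introduction

Under covariate shift, a predictor is trained mostly on data from a source distribution $P$ and evaluated under a target distribution $Q$. The conditional law of the label is common to both. The difficulty comes from regions that matter for $Q$ but contain few observations.

For bounded supports, this difficulty has been measured by the transfer exponent of Kpotufe and Martinet [9] and by the similarity measure of Pathak, Ma and Wainwright [10]. Unbounded designs without shift were studied by Kohler, Krzyżak and Walk [7].

Zamolodtchikov and Hang [18] treat shifts with unbounded support. Put $r=2\beta/(2\beta+d)$, where $\beta$ is the smoothness. Suppose that $\int qp^{-\gamma}<\infty$ and $\int q^{1-\gamma_Q}<\infty$, where $\gamma_Q=\rho/(\rho+d)$ in their notation. Their main theorem gives a local nearest neighbour estimator with squared error of order
$$(\log n/n)^{\gamma\wedge r}\wedge(\log m/m)^{\gamma_Q\wedge r}.$$

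The closest later work is that of Zamolodtchikov [17]. It finds faster, multiplicative rates when $r$ lies between $\gamma$ and $\gamma_Q$, proves lower bounds over classes of pairs $(P,Q)$, and adapts to $\beta$. Multiplicative rates on an interval appear in [13] and [19]. The upper bounds of [17] contain logarithms and use exponents strictly below the integrability thresholds. Exact rates are left open there.

We ask for the asymptotic value of the minimax risk of a given pair $(P,Q)$. Classical results of this kind include those of Pinsker [11] for ellipsoids, Korostelev [8] and Donoho [3] for the supremum norm, and Donoho and Johnstone [4] for Besov bodies. They concern Gaussian models with a vanishing local noise level. With heavy tails, the risk can come instead from regions with a bounded number of observations per unit volume, where no white noise approximation is available.

Our contributions are the following.

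*(i)* We introduce the risk profile $\Phi(u)$, the minimax risk per unit volume under a Poisson design of intensity $u$. We bound it from both sides by problems on a finite cube.

*(ii)* For asymptotically flat designs, we prove that the minimax risk is equivalent to $\int\Phi(np+mq)\,dQ$. This gives exact rates and constants in the tail-dominated regime for arbitrary sub-exponential noise. For Gaussian noise it also covers the critical, multiplicative and classical regimes.

*(iii)* We construct estimators that attain this value adaptively. Under the assumptions of [18] alone, their expected error satisfies the rates of [17, 18] without logarithms.

**Paper organization.** Section 2 contains the model, the risk profile and the estimator. Section 3 states the results and gives examples. Section 4 explains the argument, and Section 5 concludes. The proofs are in the appendix.

## 2. Preliminaries

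**Notations.** Cubes are axis-parallel, and $|I|$ is the volume of $I$. For $u\ge0$, let
$$h(u)=1\wedge u^{-1/(2\beta+d)},\qquad \varphi(u)=h(u)^{2\beta}=1\wedge u^{-r}.$$
Unless stated otherwise, constants $c,C$ depend only on $d,\beta,L,F$ and the noise law. Limits are taken along any sequence of pairs $(n,m)$ with $N=n+m\to\infty$, with $P$ and $Q$ fixed. Either sample may be empty. We write $a\sim b$ if $a/b\to1$. Estimators may be randomised.

**Regression model under covariate shift.** We observe independent pairs $(X,Y)$ with $Y=f(X)+\xi$. Of the covariates, $n$ have law $P$ and $m$ have law $Q$. The noise $\xi$ is independent of $X$, centred, and satisfies $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$. The function $f$ lies in
$$\mathcal H=\mathcal H_\beta(F,L)=\{f:\mathbb R^d\to[-F,F]:\ |f(x)-f(y)|\le L\|x-y\|^\beta\},\qquad 0<\beta\le1.$$
Define
$$\mathcal R_{n,m}(\hat f)=\sup_{f\in\mathcal H}\mathbb E\int(\hat f-f)^2\,dQ,\qquad \mathcal R_{n,m}=\inf_{\hat f}\mathcal R_{n,m}(\hat f).$$
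The infimum includes estimators that know $\mathcal H$, $P$, $Q$ and the noise law.

**Design assumptions.** Throughout, $P$ and $Q$ have bounded densities and satisfy the mass properties of [18]. For $P$ these read
$$P\{B(x,t)\}\ge a_-p(x)t^d\quad(t\le r_-),\qquad P\{B(x,t)\}\le a_+p(x)t^d\quad(t\le r_+,\ p(x)>0).$$
We also assume $Q\ll P$, which follows from $\int qp^{-\gamma}<\infty$ for any $\gamma>0$. Put
$$\lambda=np+mq,\qquad\mu=nP+mQ,\qquad w(A)=\int_A\varphi(\lambda)\,dQ,\qquad W=w(\mathbb R^d).$$

Let $U(t,\eta)$ be the set of $x$ such that $\sup p>e^\eta\inf p$ or $\sup q>e^\eta\inf q$ over the open ball of radius $t$ around $x$.

**Assumption (AF), asymptotic flatness.** The densities $p,q$ are continuous almost everywhere, and for all $t,\eta>0$,
$$\lim_{K\to\infty}\limsup_{N\to\infty}\ w\big(U(t,\eta)\cap\{\|x\|\ge K\}\big)/W=0 .$$

The displayed condition holds whenever each $U(t,\eta)$ is bounded. This covers Pareto, log-normal and multivariate Student densities, and Weibull densities of shape less than one in their tails.

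**Assumption (S), sparse regime.** Let $X$ have law $w/W$. The laws of $\lambda(X)$ are tight on $[0,\infty)$, and no weak limit point has an atom in $(0,\infty)$.

Under (S), the risk comes from regions with a bounded number of observations per unit volume.

**Risk profile.** A *Poisson sample* of a given intensity has covariates drawn from a Poisson process and labels drawn as above. Let $\mathsf E(u,t)$ be the experiment with constant intensity $u$ on a cube $I$ of side $t$. Define
$$R(u,t)=\inf_{\hat f}\sup_{f\in\mathcal H}\frac1{|I|}\,\mathbb E\int_I(\hat f-f)^2\,dx,\qquad\Phi(u)=\inf_{t>0}R(u,t).$$
On a cube, *risk* will always mean risk per unit volume.

**The estimator.** We use two kinds of local procedures.

A *continuous rule* is a compactly supported continuous function on $\big(\bigsqcup_{k\ge0}([0,1]^d\times\mathbb R)^k\big)\times[0,1]^d$. It maps a sample, listed in random order, and a test point to an estimate. It acts on any cube by rescaling the covariates. Fix a sequence $\psi_1=0,\psi_2,\dots$ that is dense among these rules in supremum norm.

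For $\vartheta=(\beta,L,F,\sigma)$ and $u,\eta>0$, let $\mathcal N_\eta(\vartheta,u)$ be the family of Poisson models with the following properties:

- The intensity function takes values in $[e^{-\eta}u,e^\eta u]$.
- The noise is Gaussian, with standard deviation in $[e^{-\eta}\sigma,e^\eta\sigma]$.
- The regression function lies in $\mathcal H_{\beta'}(e^\eta F,e^\eta L)$ for some $\beta'\in(0,1]$ with $|\beta'-\beta|\le\eta/\log(e+u)$.

The estimator $\hat f_T$ has one tuning parameter $T$, a power of two with $\log T\ge6$. Put $\kappa=1/\log T$, $t_j=T2^{-j}$ and $G_j=\lceil\sqrt T\rceil8^j$.

1. Pool the samples. Independently mark each observation as *discarded*, *counting*, *validation* or *training*, with probabilities $\kappa,\kappa,\kappa,1-3\kappa$.
2. Tile $\mathbb R^d$ by the grid of cubes of side $T$, called roots. Recursively split a cube of side $t_j$ into $2^d$ equal cubes if it contains at least $G_j$ counting observations. Put $\hat f_T=0$ on roots that are not split.
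3. On a leaf $I$ of level $j\ge1$, with $G=G_j$, compute the following candidates from the training observations in $I$. Truncate them at $\pm\log T$.
   - For each $0\le i\le G$, cut $I$ into $2^{id}$ equal cubes. Apply on all of them either the mean of the labels, or one of $\psi_1,\dots,\psi_G$. An empty mean is zero.
   - For each $(\vartheta_1,u_1)\in\{e^{k/G}:k\in\mathbb Z,|k|\le G^2\}^5$ with $\beta_1\le1$, take an estimator that is minimax on $I$ over $\mathcal N_{8\kappa}(\vartheta_1,u_1)$ up to a factor $1+\kappa$.
4. On $I$, let $\hat f_T$ be the candidate with the least squared error on the validation observations in $I$.

## 3. Theoretical Results

**Properties of the profile.**

**Proposition 1.** *(i) The function $\Phi$ is non-increasing, $0<\Phi\le C\varphi$, and $\Phi(0+)=\Phi(0)=F^2$. Moreover, $R(u,t)\to\Phi(u)$ as $t\to\infty$, and for $t\ge8$,*
$$R\big((1+t^{-1/3})u,t\big)-Ct^{-1/3}\le\Phi(u)\le R(u,t).$$

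*(ii) If $\xi$ has law $\mathrm N(0,\sigma^2)$ with $\sigma>0$, then $\Phi\ge c\varphi$ and $u^{2\beta/d}\Phi(u)$ is non-decreasing. There is $A_{\beta,d}\in(0,\infty)$ such that*
$$\lim_{u\to\infty}u^r\Phi(u)=A_*:=A_{\beta,d}\,L^{2-2r}\sigma^{2r}.$$

**Exact risk and adaptation.** Our main result is the following.

**Theorem 2.** *Assume (AF). Assume also that either (S) holds or the noise is non-degenerate Gaussian. Then*
$$\mathcal R_{n,m}\sim\Psi_{n,m}:=\int\Phi\big(np(x)+mq(x)\big)\,q(x)\,dx,\tag{1}$$
*and*
$$\lim_{T\to\infty}\limsup_{N\to\infty}\frac{\mathcal R_{n,m}(\hat f_T)}{\mathcal R_{n,m}}=1.\tag{2}$$

Knowledge of $\beta,L,F$, the noise law, $P$ and $Q$ therefore does not improve even the leading constant. This includes the case $m=0$, where the target is never observed. Without the additional assumptions, the same estimator retains the known rates.

**Theorem 3.** *Let $\log T\ge F\vee6$. Under the standing assumptions, $\mathcal R_{n,m}(\hat f_T)\le CW$ for all $n+m\ge1$. Here $C$ also depends on $T$ and on the constants in the mass properties.*

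To compare with [17, 18], suppose that $\int qp^{-\gamma}$ and $\int q^{1-\gamma_Q}$ are finite. If $\alpha\in[0,1]$ and $\alpha\gamma+(1-\alpha)\gamma_Q\le r$, then $\varphi(\lambda)\le(np)^{-\alpha\gamma}(mq)^{-(1-\alpha)\gamma_Q}$. Hölder's inequality gives
$$W\lesssim n^{-\alpha\gamma}m^{-(1-\alpha)\gamma_Q}.$$
Since $\gamma$ and $\gamma_Q$ may be lowered, $\alpha\in\{0,1\}$ yields the rate of [18]. The choice $\alpha\gamma+(1-\alpha)\gamma_Q=r$ yields the multiplicative rate of [17]. No logarithm appears in either case. Our bounds are in expectation, whereas theirs hold with high probability.

**Corollary 4.** *(i) Let $m=0$ and assume (AF). Suppose that $u\mapsto Q\{p\le u\}$ is regularly varying at zero with index $\gamma\in(0,r)$. Then, for every noise law,*
$$\mathcal R_{n,0}\sim Q\{p\le1/n\}\cdot\gamma\int_0^\infty\Phi(u)u^{\gamma-1}\,du .$$

*(ii) Let the noise be Gaussian and $p,q$ continuous almost everywhere. If $\int q\,(p\wedge q)^{-r}<\infty$, then $\mathcal R_{n,m}\sim A_*\int q\,(np+mq)^{-r}$.*

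The constant in (i) is not determined by the noise variance. If $\xi=\pm\sigma$ with $\sigma>F$, each label reveals $f(X)$, so the constant does not depend on $\sigma$. For Gaussian noise, the two-point priors in Section B.1 show that $\Phi(u)\to F^2$ as $\sigma\to\infty$. The constant then tends to infinity.

**Example 5 (Pareto source-target pairs).** Let $p(x)=ax^{-a-1}$ and $q(x)=bx^{-b-1}$ on $[1,\infty)$. The integrability thresholds are $\gamma=b/(a+1)$ and $\gamma_Q=b/(b+1)$.

*(a) Sparse regime, any noise.* Suppose that $bm/(an)^{\gamma/\gamma_Q}\to z\in[0,\infty)$. If $\gamma<r$, or if $z>0$ and $\gamma_Q<r$, then
$$\mathcal R_{n,m}\sim(an)^{-\gamma}\int_0^\infty\Phi\big(y^{-a-1}+zy^{-b-1}\big)\,by^{-b-1}\,dy .$$

*(b) Critical regime, Gaussian noise.* If $\gamma=r$, then $\mathcal R_{n,0}\sim A_*r(an)^{-r}\log n$.

*(c) Multiplicative regime, Gaussian noise.* Suppose that $(\gamma-r)(\gamma_Q-r)<0$ and $n\wedge n^{\gamma/\gamma_Q}\ll m\ll n\vee n^{\gamma/\gamma_Q}$. Put $\alpha=(r(b+1)-b)/(b-a)\in(0,r)$. With $\mathrm B$ the Beta function,
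$$\mathcal R_{n,m}\sim A_*\frac{b\,\mathrm B(\alpha,r-\alpha)}{|b-a|}\,(an)^{-\alpha}(bm)^{-(r-\alpha)}.$$

**Example 6 (Exponential source-target pairs).** Let $P$ and $Q$ be exponential with parameters $a$ and $\gamma a$. For $\gamma>r$ and Gaussian noise, Corollary 4(ii) applies. For $\gamma<r$, $m=0$ and $a\ge1$, (S) holds but
$$\limsup_n\mathcal R_{n,0}/\Psi_{n,0}\le C_\gamma\,a^{-(2\beta+1)(r-\gamma)}.$$
Hence (1) fails for large $a$, and (AF) cannot be dropped.

## 4. Outline of the proof

Restricting the data to small cubes gives upper bounds in terms of $R(u,t)$. For lower bounds we want independent least favourable priors on neighbouring cubes, and their draws must join into a Hölder function. On a cube $I$ we therefore use
$$\mathcal H^\circ(I)=\big\{f|_I:\ f\in\mathcal H,\ |f|\le\tfrac L2\operatorname{dist}(\cdot,\partial I)^\beta\text{ on }I\big\}.$$
Let $R^\circ(u,t)$ be the minimax risk over this class in $\mathsf E(u,t)$. Then $R^\circ\le\Phi\le R$. This use of a boundary functional follows Redmond and Yukich [12], and (1) is analogous to Zador's formula in quantisation [16].

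The main step is to show that the boundary condition costs almost nothing. For general noise we truncate $f$ near $\partial I$. At each design point there, the truncated function equals $f$ or one of two known values. We try all possibilities and select one on held-out data. The cost of selection is proportional to the surface of the cube, and so is negligible against its volume.

For large $u$ this error is too large compared with $\varphi(u)$. With Gaussian noise, we instead fold the graph of $f$ into a thin strip by a periodic 1-Lipschitz map. Linearising the fold at a pilot estimate lets us apply it to the labels. The resulting relative error is small uniformly in $u$.

Finally, the leaves of the tree are small enough for $p$ and $q$ to be nearly constant on most of them. They are also large enough for selection among the candidates to be asymptotically free.

## 5. Conclusion

For asymptotically flat designs, one function of one variable determines the minimax risk under covariate shift. It has no closed form that we know of, although Proposition 1 approximates it by problems on finite cubes. Our estimator establishes attainability and is not computationally practical. We do not treat smoothness above one, exact constants for non-Gaussian noise outside (S), or exact constants when (AF) fails.

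## Appendix A. Preliminary Results

Any function on a cube that satisfies the two bounds defining $\mathcal H$ extends to a member of $\mathcal H$, by McShane's extension and truncation. By thinning, $R$ and $R^\circ$ are non-increasing in $u$.

### A.1 Technical results

**Lemma 7 (Local means).** *Suppose that the number of observations in a set $A$ is Poisson or binomial with mean $v>0$, and that $|f|\le F$ has oscillation at most $\omega$ on $A$. Let $\bar f$ be the mean of their labels, possibly truncated at a level at least $F$. For $k\ge2$,*
$$\mathbb E\sup_A|\bar f-f|^k\le C_k(\omega^k+v^{-k/2}).$$

*Proof.* Given the count $M\ge1$, the mean of the noise has $k$-th moment at most $C_kM^{-k/2}$. If $M=0$, the error is at most $F$. Now use $\mathbb P(M\le v/2)\le e^{-v/8}$. ∎

The next lemma is a Poisson version of the usual hold-out inequality; compare [15].

**Lemma 8 (Selection).** *Let $\mathcal G$ be a finite set of functions bounded by $V\ge F\vee1$, let $\nu$ be a finite measure, and let $0<\kappa\le1/2$. Let $\hat g\in\mathcal G$ minimise the squared error on a Poisson sample of intensity $\kappa\nu$. Then*
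$$(1-\kappa)\,\mathbb E\|\hat g-f\|_{L^2(\nu)}^2\le\min_{g\in\mathcal G}\|g-f\|_{L^2(\nu)}^2+CV^2\kappa^{-2}\log|\mathcal G|.$$

*Proof.* Put $\Delta=g-f$ and $S_g=\sum_i(2\xi_i\Delta(X_i)-\Delta(X_i)^2)$, so that $\hat g$ maximises $S_g$. Let $\zeta=c\kappa/V^2$ with $c$ small. From $e^z-1\le z+z^2e^{|z|}/2$ we get, pointwise,
$$\mathbb Ee^{\zeta(2\xi\Delta-\Delta^2)}-1\le-\zeta\Delta^2+C\zeta^2V^2\Delta^2\le-\zeta(1-\kappa)\Delta^2 .$$
Put $Z_g=S_g+(1-\kappa)\kappa\|g-f\|^2_{L^2(\nu)}$. The exponential formula for Poisson processes gives $\mathbb Ee^{\zeta Z_g}\le1$. Hence $\mathbb EZ_{\hat g}\le\zeta^{-1}\log|\mathcal G|$. It remains to use $\mathbb ES_{\hat g}\ge\mathbb ES_g=-\kappa\|g-f\|_{L^2(\nu)}^2$ for each $g$. ∎

Write $\mathbb E^*$ and $\mathbb P^*$ when the sample sizes are replaced by independent Poisson variables with means $n$ and $m$.

**Lemma 9 (Poissonisation).** *(i) Let $A$ be a set of marked observations that has probability at most $\pi<1$ under both the source and the target law. If $Z\ge0$ depends only on the observations in $A$, then $\mathbb EZ\le(1-\pi)^{-2}\mathbb E^*Z$.*

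*(ii) If $P(I)\vee Q(I)\le\pi<1$, the observations in a cube $I$ can be generated, without knowing $f$, from a Poisson sample on $I$ of constant intensity $\sup_I\lambda/(1-\pi)$.*

*Proof.* (i) Given the two counts in $A$, the observations have the same law in both models. Apply to each count the bound $\mathrm{Bin}(n,\pi')\{k\}\le(1-\pi')^{-1}\mathrm{Poi}(n\pi')\{k\}$, valid for all $k$ and $\pi'<1$; see [6].

(ii) Put $c_P=-\log(1-P(I))/P(I)\le1/(1-\pi)$, and define $c_Q$ likewise. By thinning, extract $n$ independent Poisson samples of intensity $c_Pp$ and $m$ of intensity $c_Qq$. These are non-empty with probabilities $P(I)$ and $Q(I)$ respectively. Keep one random observation from each non-empty sample. ∎

**Lemma 10 (Priors and continuous rules).** *Both $R(u,t)$ and $R^\circ(u,t)$ equal the Bayes risk of some prior on the respective class. Both equal the infimum over $k$ of the maximal risk of $\psi_k$ on that class. Moreover,*
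$$R^\circ(u,t)\le\Phi(u)=\lim_{t'\to\infty}R(u,t').\tag{3}$$

*Proof.* Each class is compact in supremum norm on the cube, so its priors form a weakly compact convex set. The average risk of a continuous rule is continuous and affine in the prior, and continuous and convex in the rule. By Sion's theorem [14], the infimum over rules and the maximum over priors commute. For a fixed prior, continuous rules approximate the posterior mean in $L^2$, so their infimum is the Bayes risk. The minimax risk lies between the two sides of this identity. This proves the first two claims.

Pack a cube of side $t'$ with $\lfloor t'/t\rfloor^d$ cubes of side $t$. Estimating separately on these, and by zero elsewhere, gives $R(u,t')\le R(u,t)+dF^2t/t'$. This proves the limit in (3).

Now choose members of $\mathcal H^\circ$ on disjoint cubes and extend by zero. The result lies in $\mathcal H$: if $x,y$ are not in a common cube, both $|f(x)|$ and $|f(y)|$ are at most $\frac L2\|x-y\|^\beta$. Draw these members independently from least favourable priors. The posterior on each cube then depends only on the observations in that cube. Hence $R(u,t')\ge(\lfloor t'/t\rfloor t/t')^dR^\circ(u,t)$. Let $t'\to\infty$. ∎

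**Lemma 11 (Boundary condition, any noise).** *For all $u,t>0$ and $0<\kappa\le1/2$,*
$$R((1+\kappa)u,t)\le R^\circ(u,t)+C\kappa+C/(\kappa^2t).$$

*Proof.* Put $e_I=F\wedge\frac L2\operatorname{dist}(\cdot,\partial I)^\beta$ and $f^\circ=(-e_I)\vee(f\wedge e_I)$. Then $f^\circ\in\mathcal H^\circ(I)$. Also $f^\circ=f$ outside the layer $J=\{e_I<F\}$, and $|J|\le Ct^{d-1}$.

Split the data into a training sample of intensity $u$ and a validation sample of intensity $\kappa u$. Give each of the $M$ training points in $J$ three possible labels,
$$Y_i,\qquad e_I(X_i)+\xi_i',\qquad-e_I(X_i)+\xi_i',$$
where the $\xi_i'$ are fresh noise variables. For each of the $3^M$ choices, run a nearly minimax estimator for $\mathcal H^\circ(I)$, truncated at $\pm F$.

One choice, determined by $f$ and the covariates alone, produces an exact sample from $\mathsf E(u,t)$ under $f^\circ$. Its risk for $f$ is at most $R^\circ(u,t)+4F^2|J|/|I|$, up to an arbitrarily small error. Apply Lemma 8 given the candidates, with $\nu=u\,dx$. Since $\mathbb E\log3^M=u|J|\log3$, division by $u|I|$ gives the claim. ∎

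### A.2 Results for Gaussian noise

In this subsection $\xi$ has law $\mathrm N(0,\sigma^2)$. For $a\ge1$, map $(X,Y)$ to $(X/a,a^{-\beta}Y)$ and add independent noise to restore the variance $\sigma^2$. The new regression function $a^{-\beta}f(a\,\cdot)$ lies in $\mathcal H$. Thus $R(u,t)\le a^{2\beta}R(a^du,t/a)$, and
$$\Phi(u)\le b^{2\beta/d}\Phi(bu)\qquad(b\ge1).\tag{4}$$
This is a renormalisation argument in the sense of [5].

**Lemma 12 (Folding).** *For all $u>0$, $s\ge C$ and $t=sh(u)$,*
$$R(u,t)-R^\circ(u,t)\le Cs^{-\beta/20}\varphi(u).$$

*Proof.* Put $h=h(u)$, $\varepsilon=s^{-\beta/20}$ and $\delta=\varepsilon^{-3}h^\beta$. We first show that
$$R((1+\varepsilon)u,t)\le R^\circ(u,t)+C\varepsilon h^{2\beta}.\tag{5}$$
Split the data into a pilot sample of intensity $\varepsilon u$ and a main sample of intensity $u$.

*Step 1: the pilot.* If $u\le1$, let $\bar f=0$. Otherwise let $\bar f$ consist of the pilot means, truncated at $\pm F$, on equal cubes of side between $\varepsilon^{-1/d}h$ and $2\varepsilon^{-1/d}h$. There are at most $s^d$ such cubes, each with expected count at least $h^{-2\beta}$.

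Put $D=\sup_I|\bar f-f|\le2F$ and $k=\lceil20d/\beta\rceil$. Since $s^d\le\varepsilon^{-k}$, Lemma 7 gives $\mathbb ED^k\le C\varepsilon^{-2k}h^{\beta k}$. Therefore
$$\mathbb E[D^2\mathbf 1(D>\delta)]\le C\varepsilon^{k-6}h^{2\beta}\le C\varepsilon h^{2\beta}.\tag{6}$$
The function $f_0(x)=\inf_{y\in I}\{\bar f(y)+L\|x-y\|^\beta\}$ has Hölder constant at most $L$ and satisfies $|f_0-f|\le D$ on $I$.

*Step 2: the fold.* Let $\tau$ be a trapezoidal wave with mean zero and period $4\delta\varepsilon^{-8}$. It equals $\pm1$ except on two ramps per period, which have slopes $\pm\varepsilon/\delta$. Shift $\tau$ by an independent uniform phase. Each point then lies on a ramp with probability $\varepsilon^7$. Put
$$\omega(z)=\int_0^z\tau,\qquad\Gamma(z,z')=\omega(z)+\tau(z)(z'-z).$$
On the strip $|z'-z|\le\delta$ we have $|\partial_z\Gamma|\le\varepsilon$, $|\partial_{z'}\Gamma|\le1$ and $|\Gamma|\le5\varepsilon^{-11}h^\beta$. Taylor's formula also gives $|\Gamma(z,z')-\omega(z')|\le\varepsilon|z'-z|/2$ there.

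On $\{D\le\delta\}$, the function $\Gamma(f_0,f)$ therefore has Hölder constant at most $(1+\varepsilon)L$ and is bounded by $(1+\varepsilon)F$. Let
$$\chi=1\wedge\Big(\frac{\operatorname{dist}(\cdot,\partial I)}{\varepsilon^7t}\Big)^\beta,\qquad g=\frac{\chi\,\Gamma(f_0,f)}{1+2\varepsilon}.$$
For $s\ge C$ we have $5\varepsilon^{-11}h^\beta(\varepsilon^7t)^{-\beta}\le5\varepsilon^2\le\varepsilon L/2$. Hence $g\in\mathcal H^\circ(I)$ on $\{D\le\delta\}$.

*Step 3: transforming the labels.* Write $g=af+b$. The functions $a,b$ are known given the pilot and the phase, and $|a|\le1$. Replace each main label by $a(X)Y+b(X)$, plus independent Gaussian noise of variance $\sigma^2(1-a(X)^2)$. This is a sample from $\mathsf E(u,t)$ under $g$. Let $\hat g$ be nearly minimax for $\mathcal H^\circ(I)$.

Estimate $f$ by $(\hat g-b)/a$ where $\chi=|\tau(f_0)|=1$, and by $f_0$ elsewhere. Then project onto $[f_0-\delta,f_0+\delta]$. The second region has expected relative volume at most $(2d+1)\varepsilon^7$. Up to an arbitrarily small error, the risk is at most
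$$(1+2\varepsilon)^2R^\circ(u,t)+(2d+1)\varepsilon^7\delta^2+4\,\mathbb E[D^2\mathbf 1(D>\delta)].$$
By Lemma 7 and (3), $R^\circ\le\Phi\le C\varphi$. Together with (6), this proves (5).

*Step 4: conclusion.* From (4) and (5), $R^\circ(u,t)\ge\Phi(u)-C\varepsilon\varphi(u)$. Next put $\varepsilon'=(s/2)^{-\beta/20}$ and $u'=u/(1+\varepsilon')$. Then $t/h(u')\ge s/2$. Applying (5) at $u'$, followed by (3) and (4), gives
$$R(u,t)\le\Phi(u')+C\varepsilon'\varphi(u')\le\Phi(u)+C\varepsilon\varphi(u).\qquad∎$$

The next proof uses binning, as in Brown and Low [2].

**Lemma 13 (Nearby experiments).** *Let $s\ge1$ and $\delta>0$.*

*(i) There is $\eta>0$ such that, for every $u>0$ and $t\in[h(u),sh(u)]$, some Markov kernel has the following property for all $f\in\mathcal H$. Consider a Poisson sample on the cube whose intensity and Gaussian noise level are within factors $e^{\pm\eta}$ of $u$ and $\sigma$, and whose regression function is uniformly within $\eta h(u)^\beta$ of $f$. The kernel maps it to within $\delta$, in total variation, of $\mathsf E(u,t)$ under $f$.*

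*(ii) As $u\to\infty$, the Le Cam distance over $\mathcal H$ between $\mathsf E(u,sh(u))$ and the white noise model with level $\sigma u^{-1/2}$ on the same cube tends to zero.*

*Proof.* Write $h=h(u)$. Cut the cube into $\ell^d$ bins with centres $x_b$, and put $v=u(t/\ell)^d$. Replace the regression function by the step function with values $f(x_b)$. Since $ut^dh^{2\beta}\le s^d$, the Kullback–Leibler divergence caused by this change is at most $C_s(\ell^{-\beta}+\eta)^2$. This holds in each of the experiments concerned.

Let $Z_b$ be independent with laws $\mathrm N(f(x_b),\sigma^2/v)$. Under the step function, and given positive bin counts $M_b$, the bin means are independent with laws $\mathrm N(f(x_b),\sigma'^2/M_b)$. Here $\sigma'$ is the actual noise level. As $u\to\infty$ we have $v\ge u^r\ell^{-d}\to\infty$, so the counts concentrate. The law of the bin means is thus within $C_\ell\eta+o(1)$ of that of $Z$.

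Conversely, given $Z$, draw a Poisson design of intensity $u$ and fresh noise $\xi_i$. Use the labels $Z_b+\xi_i-\bar\xi_b$, where $\bar\xi_b$ is the mean noise in bin $b$. This would be an exact sample under the step function if $Z_b$ had variance $\sigma^2/M_b$. The error in total variation is therefore $o(1)$.

In the white noise model with the step function, the bin averages are sufficient and distributed as $Z$. Letting $u\to\infty$ and then $\ell\to\infty$ proves (ii).

For (i), compose the two kernels. Choosing $\ell$, then $\eta$, then $u_0$ settles all $u>u_0$. For $u\le u_0$, use the identity kernel. The divergence is then at most $C\eta^2u_0s^d$, and it suffices to decrease $\eta$. ∎

**Lemma 14 (Robustness).** *For every $\varepsilon>0$ there are $\eta,s_0>0$ such that, for all $u>0$ and $t\ge s_0h(u)$, the minimax risk over $\mathcal N_\eta(\vartheta,u)$ on a cube of side $t$ is at most $\Phi(u)+\varepsilon\varphi(u)$.*

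*Proof.* Write $h=h(u)$. By subdivision, assume that $t\le2s_0h$. By Lemma 12, choose $s_0$ so that $R(u,t)<\Phi(u)+\varepsilon\varphi(u)/2$. Dividing the labels by $e^\eta$ costs a factor $e^{2\eta}$ in the risk. It lets us assume that the regression function $f'$ lies in $\mathcal H_{\beta'}(F,L)$, with noise level within $e^{\pm2\eta}$ of $\sigma$.

On $I$, the function $f(x)=\inf_{y\in I}\{f'(y)+L\|x-y\|^\beta\}$ belongs to $\mathcal H$. Since $h^{\beta'-\beta}\le e^\eta$,
$$0\le f'-f\le Lh^\beta\sup_{0\le z\le2\sqrt ds_0}(e^\eta z^{\beta'}-z^\beta)=o(1)\,h^\beta$$
as $\eta\to0$, uniformly in $u$.

Apply the kernel of Lemma 13(i), followed by a nearly minimax estimator $g$ for $\mathsf E(u,t)$. Project the result onto $[\bar f-Kh^\beta,\bar f+Kh^\beta]$. Here $\bar f$ is the mean of the labels before the kernel is applied, truncated at $\pm F$. The squared error for $f$ is at most
$$(g-f)^2\wedge(4K^2h^{2\beta})+4(\bar f-f)^2\mathbf 1(|\bar f-f|>Kh^\beta).$$
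We have $\mathbb E\sup_I|\bar f-f|^4\le C_{s_0}h^{4\beta}$, by Lemma 7 if $u>1$ and trivially otherwise. The risk for $f$ is therefore at most
$$\Phi(u)+\big(\varepsilon/2+4K^2\delta+C_{s_0}K^{-2}\big)\varphi(u).$$
Choose $K$ large, then $\delta$ small, then $\eta$ small. Replacing $f$ by $f'$ adds $o(1)\varphi(u)$. ∎

## Appendix B. Proofs of the main results

### B.1 The profile and the design

*Proof of Proposition 1.* (i) The zero estimator, and Lemma 7 on a cube of side $h(u)$, give $\Phi\le F^2\wedge C\varphi$. Take the uniform prior on $\pm e_I$, with $e_I$ as in Lemma 11. Considering the event that the sample is empty gives
$$\Phi(u)\ge R^\circ(u,t)\ge e^{-ut^d}|I|^{-1}\int_Ie_I^2 .$$
Since $|I|^{-1}\int_Ie_I^2\to F^2$ as $t\to\infty$, we get $\Phi>0$ and $\Phi(0+)=\Phi(0)=F^2$. The remaining claims follow from (3) and Lemma 11 with $\kappa=t^{-1/3}$.

(ii) On a cube of side $h(u)$, the hypotheses $\pm e_I$ have bounded Kullback–Leibler divergence. The two-point bound gives $\Phi\ge c\varphi$. The monotonicity is (4).

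Write $f(x)=h^\beta g(x/h)$ with $h=h(u)$. For fixed $s$ and large $u$, the class $\mathcal H^\circ$ on a cube of side $sh$ becomes a class on $[0,s]^d$ that depends on neither $u$ nor $F$. The white noise level becomes $\sigma$. Let $a(s)$ be the minimax risk per unit volume of this white noise problem. The loss can be taken bounded, so Lemma 13(ii) gives $R^\circ(u,sh)/\varphi(u)\to a(s)$.

By Lemma 12, all limit points of $\Phi/\varphi$ at infinity lie within $Cs^{-\beta/20}$ of $a(s)$. Hence the limit exists and equals $\lim_sa(s)$. Finally, put $\ell=(\sigma/L)^{2/(2\beta+d)}$ and $g(x)=L\ell^\beta g_1(x/\ell)$. This reduces the problem to $L=\sigma=1$ and multiplies the risk by $L^{2-2r}\sigma^{2r}$. ∎

We next record three facts about the design. Call a cube $I$ *$\eta$-flat* if
$$\sup_Ip\le e^\eta\inf_Ip,\qquad\sup_Iq\le e^\eta\inf_Iq,\qquad P(I)\vee Q(I)\le\eta.$$

**(D1)** Put $r_0=r_-\wedge(r_+/2)$ and $\theta=2^da_+/a_-$. If $p(x)>0$ and $\|y-x\|\le r_0$, then $B(y,r_0)\subset B(x,2r_0)$, and the mass properties give $p(y)\le\theta p(x)$. The same holds for $q$. The set $S=\{p\wedge q>0\}$ has $Q(S)=1$, and $\lambda\gtrsim N$ on each bounded subset of $S$. Since the densities are bounded, $W\gtrsim N^{-r}$.

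**(D2)** Under (AF), for almost every $x$, all sufficiently small cubes containing $x$ are $\eta$-flat. Indeed, by (D1), a density that is continuous and zero at $x$ vanishes near $x$.

For the third fact, define $b_\varepsilon(u)=\varepsilon\varphi(u)$ if the noise is non-degenerate Gaussian. Otherwise define
$$b_\varepsilon(u)=\varepsilon\varphi(u)+C_0\varphi(u)\mathbf 1(u>1/\varepsilon),$$
where $C_0$ is a sufficiently large constant.

**(D3)** Under the assumptions of Theorem 2, $\liminf\Psi_{n,m}/W>0$ and
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac1W\int\big[\Phi(e^{-\varepsilon}\lambda)-\Phi(e^{2\varepsilon}\lambda)+b_\varepsilon(\lambda)\big]\,dQ=0.\tag{7}$$

For Gaussian noise, this follows from (4) and $c\varphi\le\Phi\le C\varphi$.

Under (S), suppose that (7) fails. The bracket is non-decreasing in $\varepsilon$. So along one subsequence the normalised integral has lower limit at least some $\delta>0$, for every $\varepsilon$. Pass to a further subsequence along which the laws in (S) converge to a law $\varpi$. The bracket divided by $\varphi$ is bounded, and has only countably many discontinuities, all in $(0,\infty)$. Its $\varpi$-integral is therefore at least $\delta$. But it tends to zero $\varpi$-almost everywhere as $\varepsilon\to0$, a contradiction. Similarly, along any convergent subsequence, $\Psi_{n,m}/W\to\int\Phi/\varphi\,d\varpi>0$.

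### B.2 The lower bound in Theorem 2

Fix $\varepsilon\in(0,1)$. There is $s_0$ such that
$$R^\circ(e^\varepsilon u,t)\ge\Phi(e^{2\varepsilon}u)-b_\varepsilon(u)\qquad\text{whenever }t\ge s_0h(u).\tag{8}$$
For Gaussian noise this follows from Lemma 12. Otherwise it is trivial for $u>1/\varepsilon$. For $u\le1/\varepsilon$ it follows from Lemma 11 with $\kappa=t^{-1/3}$, because $h(u)$ and $\varphi(u)$ are then at least $\varepsilon$.

Put $\eta=\varepsilon/3$, and let $K$ be a large multiple of $s_0$. Tile the complement of $[-K,K]^d$ by cubes of side $s_0$. Tile $[-K,K]^d$ by cubes of a small fixed side. Keep the cubes that are $\eta$-flat and have positive $Q$-mass.

By (AF), we can choose $K$ so that the discarded outer cubes have $w$-mass at most $\varepsilon W$ for large $N$. By (D1), the $w$-mass of the discarded inner cubes is at most a constant times $W$ times their $Q$-mass. By (D2), it is also at most $\varepsilon W$ once the inner side is small enough. For large $N$, every kept cube has side $t\ge s_0h(\lambda(x))$ at each of its points $x$.

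On each kept cube $I$, put $u_I=\sup_I\lambda/(1-\eta)$, so that $u_I\le e^\varepsilon\lambda$ on $I$. Draw $f|_I$ independently from a least favourable prior for $R^\circ(u_I,t)$, and put $f=0$ elsewhere. As in Lemma 10, $f\in\mathcal H$, and the posterior of $f|_I$ depends only on the observations in $I$.

By Lemma 9(ii), the cube $I$ contributes at least $e^{-\eta}Q(I)R^\circ(u_I,t)$ to the Bayes risk. Summing and using (8),
$$e^\eta\,\mathcal R_{n,m}\ge\int\big[\Phi(e^{2\varepsilon}\lambda)-b_\varepsilon(\lambda)\big]\,dQ-C\varepsilon W.$$
With (D3), this gives $\liminf\mathcal R_{n,m}/\Psi_{n,m}\ge1$. ∎

### B.3 Proof of Theorem 3

For a dyadic cube $I$, let $E_I$ be the event that it is a leaf. It depends only on the counting sample. Under $\mathbb P^*$, the counting, training and validation samples are independent. The number of candidates at level $j$ is polynomial in $G_j$. For $j\ge1$, Lemma 8 therefore gives
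$$\mathbb E^*\Big[\mathbf 1_{E_I}\int_I(\hat f_T-f)^2d\mu\Big]\le\frac{\mathbb P^*(E_I)}{1-\kappa}\Big[\min_g\mathbb E^*\int_I(g-f)^2d\mu+C\kappa^{-4}\log G_j\Big],\tag{9}$$
where $g$ runs over the candidates.

In the rest of this subsection, $C$ may depend on $T$ and on the mass constants. Fix $j_0\ge1$ with $\sqrt d\,t_{j_0}\le r_0$. For a cube $D$ of level $j_0$ with $Q(D)>0$, put
$$q_D=\sup_Dq,\qquad\lambda_D=\sup_D\lambda,\qquad w_D=q_D\varphi(\lambda_D).$$
Choose $x_D\in S\cap D$. By (D1) and the lower mass bound,
$$dQ\le\theta\frac{q_D}{\lambda_D}\,d\mu\ \text{ on }D,\qquad w_D\le Cw\big(B(x_D,r_0)\big).\tag{10}$$
These balls have bounded overlap.

**Lemma 15.** *Let $\mathcal I$ be a deterministic family of dyadic cubes, and put $V_D=\sum_{I\in\mathcal I}\mathbb P^*(E_I)|I\cap D|$. Uniformly over $f\in\mathcal H$,*
$$\mathbb E\sum_{I\in\mathcal I}\mathbf 1_{E_I}\int_{I\cap D}(\hat f_T-f)^2dQ\le Cw_D\big(V_D+(1+\lambda_D)^{-c}\big).$$

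*Proof.* Discarded observations are not used, so Lemma 9(i) lets us replace $\mathbb E$ by $\kappa^{-2}\mathbb E^*$. If $\lambda_D\le1$, the claim follows because $\hat f_T$ is bounded. Assume $\lambda_D>1$. A Poisson variable $M$ with mean $v$ satisfies, for each integer $G$,
$$v\,\mathbb P(M<G)=\mathbb E[M\mathbf 1(M\le G)]\le G.\tag{11}$$

If a leaf strictly contains $D$, then $D$ has fewer than $G_{j_0}$ counting observations. By (10) and (11), such leaves contribute at most $Cq_D/\lambda_D$.

For $I\subset D$ of level $j$, use the local means on cubes of side $t_j2^{-i}$. Take the least $i\ge0$ for which this side is at most $h(\lambda_D)$, capped at $G_j$. By Lemma 7, the bracket in (9) is at most
$$C\big[\mu(I)(t_j2^{-i})^{2\beta}+2^{id}+j\big]\le C\big[\lambda_D^{1-r}|I|+\mu(I)2^{-2\beta G_j}+j\big].$$
Multiply by $\mathbb P^*(E_I)$ and sum over $I\in\mathcal I$.

- The first term gives at most $C\lambda_D^{1-r}V_D$.
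- By (11), the second gives at most $C\sum_j2^{jd}G_j2^{-2\beta G_j}\le C$.
- For the third, apply Markov's inequality to the count in the parent. The expected number of leaves of level $j>j_0$ in $D$ is at most $C(2^{jd}\wedge\lambda_D8^{-j})$. The sum is thus at most $C\lambda_D^{d/(d+3)}\log(e+\lambda_D)$.

Since $d/(d+3)<1-r$, multiplication by $\theta q_D/\lambda_D$ proves the lemma. ∎

Take $\mathcal I$ to be all dyadic cubes, so that $V_D=|D|$. Summing over $D$ and using (10) proves Theorem 3. ∎

### B.4 The upper bound in Theorem 2

Fix $\varepsilon\in(0,1)$. We take $T$ large and then let $N\to\infty$. All bounds are uniform over $f\in\mathcal H$. Only cubes of positive $Q$-mass are considered. Call such a cube *regular* if its parent is $\kappa$-flat or, for a root, if it is itself $\kappa$-flat.

*Step 1: irregular leaves contribute $o(W)$.* Apply Lemma 15 to the irregular cubes. Let $K$ be a multiple of $T$ such that $P$ and $Q$ give mass at most $\kappa$ to the complement of $[-K,K]^d$.

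Suppose that $D$ lies outside $[-K,K]^d$ and meets an irregular cube. Then its root is not $\kappa$-flat, so
$$B(x_D,r_0)\subset U(2\sqrt dT+r_0,\kappa)\cap\{\|x\|\ge K-r_0\}.$$
By (10) and (AF), these cubes $D$ contribute an arbitrarily small multiple of $W$ when $K$ and then $N$ are large.

For each of the finitely many remaining $D$, (D1) gives $\lambda_D\to\infty$ and $w_D\lesssim W$. By (D2), almost every point lies in only finitely many irregular cubes. Each of these has $\mu(I)\to\infty$, because $Q(I)>0$ and $Q\ll P$. Hence $\mathbb P^*(E_I)\to0$, and $V_D\to0$ by dominated convergence. This proves the claim.

From now on, constants do not depend on $T$, $P$ or $Q$. For regular $I$, the variable $\mathbf 1_{E_I}\int_I(\hat f_T-f)^2dQ$ depends only on the counting sample and on the observations in $I$. By Lemma 9(i), passing to $\mathbb E^*$ costs only a factor $(1-2\kappa)^{-2}$.

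For regular $I$ of level $j$, put $v=\kappa\mu(I)$. Call $I$ *typical* if $2^{-d-7}G_j\le v\le2G_j$. For roots we require only the upper bound. Flatness, $1/t_j\le G_j$ and $2/\kappa\le G_j$ give, for every regular $I$,
$$\sup_I\lambda\le2v/(\kappa t_j^d)\le(v\vee G_j)^{d+2}.\tag{12}$$

*Step 2: atypical regular leaves.* If $v>2G_j$, then $\mathbb P^*(E_I)\le e^{-v/8}$. If $j\ge1$ and $v<2^{-d-7}G_j$, the expected count in the parent is at most $G_{j-1}/8$. Chernoff's bound then gives $\mathbb P^*(E_I)\le e^{-G_j/8}$.

By (12), in both cases $\mathbb P^*(E_I)\le G_j^{-1}\inf_I\varphi(\lambda)$ for large $T$. These leaves contribute at most $C(\log T)^2\sum_jG_j^{-1}W\le\varepsilon W$.

*Step 3: typical roots.* Here $\sup_I\lambda\le4G_0/(\kappa T^d)$, which tends to zero as $T\to\infty$. The squared error on such a leaf is at most $F^2\le\Phi(\lambda)+\varepsilon\varphi(\lambda)$.

*Step 4: typical leaves of level $j\ge1$.* Fix $x\in I$, and put $u=\lambda(x)$ and $G=G_j$. The training intensity on $I$ is within a factor $e^{\pm7\kappa}$ of $u$. Typicality gives $ut_j^d\ge cG$, and hence $ut_j^{d+2\beta}\ge cG4^{-j}\ge cG^{1/3}$. Together with (12), $T\le G^2$ and $1-r\ge1/3$, this yields
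$$t_j/h(u)\ge cG^{1/(3d+6)},\qquad u|I|\varphi(u)\ge cG^{1/9},\qquad|\log u|\le C\log G.\tag{13}$$

We claim that, for large $T$, some candidate has risk per unit volume at most
$$\Phi(e^{-\varepsilon}u)+b_\varepsilon(u).\tag{14}$$

Suppose first that the noise is Gaussian. By (13), there is a grid point $(\vartheta_1,u_1)$ whose coordinates are within factors $e^{\pm1/G}$ of $(\vartheta,u)$. Since $(\log G)/G=o(\kappa)$ uniformly in $j$, the true training model belongs to
$$\mathcal N_{8\kappa}(\vartheta_1,u_1)\subset\mathcal N_{10\kappa}(\vartheta,u).$$
Lemma 14, applied with $\varepsilon/2$, and (13) give (14).

For general noise, choose $u_\varepsilon\in(0,1)$ with $F^2\le\Phi(u_\varepsilon)+\varepsilon$. There are three cases.

- If $u<u_\varepsilon$, use the rule $\psi_1=0$.
- If $u>1/\varepsilon$, use local means on cubes of side between $h(u)/2$ and $h(u)$. By (13), this is a candidate. By Lemma 7, its risk is at most $C_0\varphi(u)$.
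- Let $u\in[u_\varepsilon,1/\varepsilon]$. For each $u_0$ in this interval, Lemma 10 provides a side $2^i\ge1$ and a rule $\psi_k$ with maximal risk below $\Phi(u_0)+\varepsilon^2$. The rule is bounded, and the law of a Poisson sample is continuous in total variation as a function of its intensity in $L^1$. The bound therefore persists for all intensity functions within $e^{\pm2\eta(u_0)}$ of $u_0$, for some $0<\eta(u_0)\le\varepsilon$. Finitely many of the intervals $(e^{-\eta(u_0)}u_0,e^{\eta(u_0)}u_0)$ cover $[u_\varepsilon,1/\varepsilon]$. For large $T$, $7\kappa$ is below each of these finitely many $\eta(u_0)$. By (13), the corresponding sides and rules all occur among the candidates. Since $\varphi(u)\ge\varepsilon$, (14) follows.

By (13), the selection term in (9) satisfies
$$C\kappa^{-4}\log G\le C(\log G)^5\le\varepsilon u|I|\varphi(u)$$
for large $T$. Both $\lambda$ and $q$ vary by a factor at most $e^\kappa$ on $I$, and $x\in I$ was arbitrary. Thus (9) and (14) give
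$$\mathbb E^*\Big[\mathbf 1_{E_I}\int_I(\hat f_T-f)^2dQ\Big]\le e^{C\kappa}\,\mathbb P^*(E_I)\int_I\big[\Phi(e^{-\varepsilon}\lambda)+2b_\varepsilon(\lambda)\big]\,dQ.$$

*Step 5: conclusion.* The leaves partition $\mathbb R^d$, so $\sum_I\mathbb P^*(E_I)\mathbf 1_I=1$. Adding Steps 1 to 4,
$$\mathcal R_{n,m}(\hat f_T)\le e^{C\kappa}\int\big[\Phi(e^{-\varepsilon}\lambda)+3b_\varepsilon(\lambda)\big]\,dQ+o(W).$$
By (D3), $\limsup_T\limsup_N\mathcal R_{n,m}(\hat f_T)/\Psi_{n,m}\le1$. With Section B.2, this proves (1) and (2). ∎

### B.5 The corollary and the examples

*Proof of Corollary 4.* (i) For each $u>0$, $Q\{np\le u\}/Q\{np\le1\}\to u^\gamma$. Fix $\gamma'\in(\gamma,r)$. By Potter's bound [1, Theorem 1.5.6], this ratio is $\lesssim u^{\gamma'}$, uniformly in $u\ge1$ and large $n$. Hence
$$\int_{\{np>K\}}(np)^{-r}dQ\lesssim K^{\gamma'-r}Q\{np\le1\}.$$
So (S) holds, with limit law proportional to $\varphi(u)u^{\gamma-1}du$. The same convergence evaluates the integral in (1).

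(ii) We have $\varphi(\lambda)\le N^{-r}(p\wedge q)^{-r}$ and $W\gtrsim N^{-r}$, which gives (AF). Apply (1), Proposition 1(ii) and dominated convergence. ∎

*Proof for Example 5.* (a) Substitute $x=(an)^{1/(a+1)}y$. Then $dQ=(an)^{-\gamma}by^{-b-1}dy$ and $\lambda\to y^{-a-1}+zy^{-b-1}$. Under the stated conditions, $\varphi(\lambda)y^{-b-1}$ has an integrable majorant. The limit of $\lambda$ is strictly decreasing, so (S) holds. Dominated convergence gives the formula.

(b) Here $\Psi_{n,0}=r(an)^{-r}\int_0^{an}\Phi(u)u^{r-1}du$. Use Proposition 1(ii).

(c) The functions $np$ and $mq$ cross at $x_*=(bm/(an))^{1/(b-a)}$, at height $\lambda_*=bmx_*^{-b-1}$. The condition on $m$ means that $x_*\to\infty$ and $\lambda_*\to\infty$. With $x=x_*y$, dominated convergence gives
$$\Psi_{n,m}\sim A_*x_*^{-b}\lambda_*^{-r}\int_0^\infty by^{\alpha(b-a)-1}(1+y^{b-a})^{-r}dy .$$
The integral equals $b\,\mathrm B(\alpha,r-\alpha)/|b-a|$, and $x_*^{-b}\lambda_*^{-r}=(an)^{-\alpha}(bm)^{\alpha-r}$. ∎

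*Proof for Example 6.* For $u\le an$, $Q\{np\le u\}=(u/(an))^\gamma$. Thus (S) holds, and $\Psi_{n,0}\sim c_\gamma(an)^{-\gamma}$ with $c_\gamma>0$ independent of $a$.

Put $u_0=a^{2\beta+1}$ and $u=np(x)$, and let $n$ be large. If $u>u_0$, average the labels in $[x,x+h(u)]$. By Lemma 7, the mean squared error at $x$ is at most $Cu^{-r}$.

If $u\le u_0$, average the labels in $\{u_0\le np\le eu_0\}$. This interval has expected count at least $a^{2\beta}$ and lies within distance $(1+\log(u_0/u))/a$ of $x$. The mean squared error is at most $Cu_0^{-r}(1+\log(u_0/u))^2$. Integrating against $Q$ gives $\mathcal R_{n,0}\le C_\gamma(an)^{-\gamma}u_0^{\gamma-r}$. ∎

## References

[1] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[2] L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 1996.

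[3] D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 1994.

[4] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26, 1998.

[5] D. L. Donoho and M. G. Low. Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20, 1992.

[6] L. Dümbgen and J. A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. *Statist. Probab. Lett.* 165, 2020.

[7] M. Kohler, A. Krzyżak and H. Walk. Optimal global rates of convergence for nonparametric regression with unbounded data. *J. Statist. Plann. Inference* 139, 2009.

[8] A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 1993.

[9] S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.* 49, 2021.

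[10] R. Pathak, C. Ma and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.

[11] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 1980.

[12] C. Redmond and J. E. Yukich. Limit theorems and rates of convergence for Euclidean functionals. *Ann. Appl. Probab.* 4, 1994.

[13] J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.

[14] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[15] M. Wegkamp. Model selection in nonparametric regression. *Ann. Statist.* 31, 2003.

[16] P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28, 1982.

[17] P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

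[18] P. Zamolodtchikov and H. Hang. Transfer learning under covariate shift: local $k$-nearest neighbours regression with heavy-tailed design. arXiv:2401.11554, 2024.

[19] L. Zhou and Y. Yang. On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009, 2025.
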